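# Frequency Locality for All Time: Sharp Fourier Windows for Waves in Almost Every Weak Band-Limited Medium on the Two-Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed Fourier propagators assume that a plane wave of frequency $k$ in a medium $c^2=1+\epsilon p$ excites only nearby Fourier modes. The theorem given to support this assumption requires $\epsilon T|k|\ll1$, where $T$ is the final time. We determine the window needed for infinite time on the two-dimensional torus. Let $p$ be almost any mean-zero trigonometric polynomial of a fixed degree $K\ge6$, and let $\epsilon$ be small and outside a set of Hausdorff dimension zero. Then every plane wave stays forever, up to an error $O(|k|^{-\infty})$, in two windows centred at $\pm k$ with radius $C\epsilon|k|/(\gamma+\sqrt\epsilon)$. Here $\gamma$ is the angle from $k$ to the nearest direction orthogonal to a frequency of $p$. At high frequency this radius is optimal in every direction, up to a factor depending on $p$. Every eigenfunction is localized in such a pair of windows. For almost every random analytic profile and almost every small $\epsilon$, we obtain the radius $C\sqrt\epsilon|k|$. Some profiles must be excluded, since the conclusion fails for $p=\cos x_1$.

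## 1 Introduction

A plane wave in a weakly inhomogeneous periodic medium first passes its energy to neighbouring Fourier modes. Cai, Qiu, Shu, Wu, Li, Wang and Chen [3] call this *frequency locality*. Their Windowed Fourier Propagator (WFP) exploits it by storing, for each driving frequency $k$, only a window of output modes. They justify the truncation by a first-order approximation valid while $\epsilon T|k|\ll1$, and they observe numerically that the excited region grows with time. This leaves open whether the growth ever stops, and how large a window must be to serve for all time.

Energy can leave a window in two ways. Rays can bend, and waves can tunnel between directions that no ray connects. Tunnelling is slow, but over infinite time it can move a fixed fraction of the energy. We show that in two dimensions, for almost every weak band-limited medium, the growth does stop, apart from a possible exchange between $k$ and $-k$. We also find the radius at which it stops.

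### 1.1 Related Works

**Finite-time propagation.** At a fixed time, high-frequency waves follow rays [19], and the propagator is sparse in a frame of wave packets [4]. These estimates are not uniform in time.

**Lower-order perturbations.** Wang [18] proved that the eigenfunctions of $-\Delta+V$ on the two-torus are exponentially localized about finitely many frequencies when $V$ is a generic trigonometric polynomial. A bounded potential leaves the high-frequency rays straight. A variable wave speed changes the principal symbol, so its resonant zones persist at all frequencies.

**Invariant tori and quasimodes.** Kolmogorov–Arnold–Moser (KAM) tori carry accurate quasimodes [5, 14, 16]. The idea that they divide the spectral problem of a nearly flat two-torus into almost independent parts is due to Shnirelman; see his addendum to [14]. Quasimodes need not be close to eigenfunctions [1], because of dynamical tunnelling [6]. These constructions alone therefore do not control infinite time.

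**Variation of parameters.** Asch and Knauf [2] separate quasi-eigenvalues by varying a Bloch quasimomentum. Building on Hassell's spectral-flow method [11], Gomes [9] disproved quantum ergodicity for almost every member of certain KAM families. Gomes and Hassell [10] found, on surfaces, subsequences of eigenfunctions with positive mass on a single torus. Both [9] and [10] require the first-order torus average of the perturbation to vary along an energy surface. For the isotropic perturbation $\epsilon p(x)|\xi|^2$ that average is zero. Our problem also needs a statement about all eigenfunctions, including those in the resonant zones.

### 1.2 The Method and Contributions

The proof has four steps.

1. **Confining rays.** KAM tori divide the energy surface into thin angular zones.
2. **Cutting eigenfunctions.** In coordinates adapted to a torus, every high-frequency eigenfunction has a gap in its Fourier series. Cutting along these gaps gives one quasimode per zone.
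3. **Comparing the pieces.** For almost every medium, two quasimodes of the same frequency respond equally to a change of the medium. This follows from the concavity of sums of eigenvalues.
4. **Recovering the direction.** The response determines the direction of a zone up to sign, whatever the dynamics inside it.

The last step is the central one. An isotropic perturbation has no preferred direction, and the direction of a zone appears only in a correction of size $\epsilon$ to its response. The uncontrolled resonant contributions can be as large as that correction, and we have to eliminate them.

The results are the sharp all-time window and the localization of every eigenfunction for almost every weak band-limited medium (Theorem 1), an extension to random analytic media (Theorem 2), and a truncation bound for the WFP that is uniform in time (Corollary 7).

***Paper organization.*** Section 2 fixes notation and recalls the semiclassical facts we use. Section 3 states and proves the theorems. Section 4 applies them to the WFP, Section 5 gives a medium in which locality fails, and Section 6 discusses the limits of the results. Appendix A constructs the tori.

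## 2 The wave equation and its rays

### 2.1 Superposition and the propagator matrix

On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ consider
$$
\partial_t^2u+Lu=0,\qquad L=-\nabla\cdot(c^2\nabla),
$$
with $c$ smooth and positive. Let $\phi_n=(2\pi)^{-1}e^{in\cdot x}$ and $\hat f_n=\langle f,\phi_n\rangle$. By superposition, the evolution from zero initial velocity is described by the matrix
$$
U_{nk}(t)=\langle\cos(t\sqrt L)\phi_k,\phi_n\rangle .
$$
We list the eigenvalues of $L$ as $0=\kappa_1^2<\kappa_2^2\le\cdots$. The min–max principle gives $\kappa_j^2\asymp j$ for $j\ge2$.

### 2.2 Rays and wavefront sets

Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=\partial_\theta e_\theta$. The energy surface $\Sigma=\{c(x)|\xi|=1\}$ has coordinates $(x,\vartheta)$, where $\xi=e_\vartheta/c(x)$. On it the ray flow is generated by
$$
\mathcal X=c\,e_\vartheta\cdot\nabla_x-(e_\vartheta^\perp\cdot\nabla c)\,\partial_\vartheta . \tag{1}
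$$

Fix the medium and a sequence $\kappa\to\infty$. A quantity is *negligible* if it is $O(\kappa^{-N})$ for every $N$. A *quasimode* is an $L^2$-bounded sequence $u$ with $\|(L-\kappa^2)u\|$ negligible. We write $\mathrm{WF}(u)$ for the semiclassical wavefront set with parameter $1/\kappa$. It transforms in the usual way under changes of variable and multiplication by $e^{i\kappa S}$. We use three standard facts [19].

**(S1)** Wherever $(L-\kappa^2)u$ is microlocally negligible, $\mathrm{WF}(u)$ lies in $\Sigma$. For a quasimode, $\hat u_n$ is uniformly negligible when $n/\kappa$ stays a fixed distance from the $\xi$-projection of $\mathrm{WF}(u)$.

**(S2)** A normalized quasimode has, along a subsequence, a semiclassical measure $\mu$. This is an $\mathcal X$-invariant probability measure supported in $\mathrm{WF}(u)$, and for smooth $w$,
$$
\kappa^{-2}\int w|\nabla u|^2\,dx\longrightarrow\int w\,c^{-2}\,d\mu .
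$$

**(S3)** (Egorov) For times $t$ in a bounded interval, $e^{-it\sqrt L}$ transports semiclassical measures on $\{\xi\neq0\}$ by the Hamiltonian flow of $c(x)|\xi|$.

## 3 Energy transfer over infinite time

### 3.1 Problem Setup and Preliminaries

Let $B=\{q\in\mathbb Z^2:|q|_\infty\le K\}$ and $B^*=B\setminus\{0\}$. Let $\mathcal P_K$ be the real vector space of profiles
$$
p(x)=\sum_{q\in B^*}p_qe^{iq\cdot x},\qquad p_{-q}=\overline{p_q},
$$
and put $c^2=1+\epsilon p$. Such media are described exactly by the low-frequency feature vector of [3].

Call a direction $\theta$ *resonant* if $q\cdot e_\theta=0$ for some $q\in B^*$. Let $\gamma(\theta)$ be the angular distance from $\theta$ to this finite set, and define
$$
\rho(\theta)=\frac{\epsilon}{\gamma(\theta)+\sqrt\epsilon}.
$$
For $k=|k|e_\theta\ne0$ we also write $\gamma(k)$ and $\rho(k)$. The function $\gamma$ is $\pi$-periodic, $1$-Lipschitz and at most $1$. Hence, for $\epsilon\le1$,
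$$
\tfrac12\epsilon\le\rho\le\sqrt\epsilon,\qquad
\operatorname{dist}(\theta-\theta',\pi\mathbb Z)\le A\sqrt\epsilon\ \Longrightarrow\ \rho(\theta')\le(1+A)\rho(\theta). \tag{2}
$$

The *double window* with centre $\zeta\in\mathbb R^2$ and radius $r$ is
$$
\mathcal W(\zeta,r)=\{n\in\mathbb Z^2:\ |n-\zeta|\le r\ \text{ or }\ |n+\zeta|\le r\}.
$$
A real initial wave such as $\sin(k\cdot x)$ already occupies both centres $\pm k$.

### 3.2 Main Results

**Theorem 1 (Frequency locality for all time).** *Let $K\ge6$. For Lebesgue-almost every $p\in\mathcal P_K$ there are constants $\epsilon_0,\delta,C>0$ and a set $E$ of Hausdorff dimension zero, all depending on $p$, such that the following holds for every $\epsilon\in(0,\epsilon_0)\setminus E$. The constants $C_N$ depend only on $p$, $\epsilon$ and $N$.*

*(a) For every $N$, every $k\ne0$ and every $n\notin\mathcal W(k,C\rho(k)|k|)$,*
$$
\sup_{t\in\mathbb R}|U_{nk}(t)|\le C_N(|n|+|k|)^{-N}.
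$$
*The same bound holds for $|\langle F(L)\phi_k,\phi_n\rangle|$, for every function $F$ with $|F|\le1$.*

*(b) For every sufficiently large $k$, in any direction, there is a time $0\le t\le(\gamma(k)+\sqrt\epsilon)^{-1}$ at which*
$$
\sum_{n\notin\mathcal W(k,\,\delta\rho(k)|k|)}|U_{nk}(t)|^2\ge\delta .
$$

*(c) Every normalized eigenfunction $L\psi=\kappa^2\psi$ with $\kappa>0$ has a direction $\theta$ such that, for every $N$,*
$$
|\hat\psi_n|\le C_N\kappa^{-N}\qquad\text{for all }n\notin\mathcal W(\kappa e_\theta,C\rho(\theta)\kappa).
$$

Away from the resonant directions the radius is of order $\epsilon|k|$. That size is needed after a time of order one, and it suffices forever. At a resonant direction the radius is of order $\sqrt\epsilon|k|$.

**Theorem 2 (Random analytic media).** *Let $p$ be a random real Fourier series with mean zero. Suppose that its sine and cosine coefficients are independent, that each has a density, and that $p$ is almost surely real analytic. Then almost surely there are $\epsilon_0,C>0$ such that, for almost every $\epsilon\in(0,\epsilon_0)$, conclusions (a) and (c) hold with $\rho$ replaced by $\sqrt\epsilon$.*

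### 3.3 Proof of Theorem 1

A *KAM graph* is an invariant torus $\Lambda=\{\xi=\nabla S(x)\}\subset\Sigma$ with two properties. First, $S(x)-\xi_0\cdot x$ is smooth and periodic for some $\xi_0\in\mathbb R^2$. Second, there is a smooth diffeomorphism $\varphi=\Phi(x)$ of $\mathbb T^2$, homotopic to the identity, in which the vector field $c^2\nabla S$ becomes a constant vector $\omega$ satisfying, for some $\alpha>0$,
$$
|\omega\cdot n|\ge\alpha|n|^{-2}\qquad(0\ne n\in\mathbb Z^2). \tag{3}
$$

**Lemma 3 (Thin zones).** *For every $p\in\mathcal P_K$ there is $C_1$ with the following property. For small $\epsilon$, finitely many disjoint KAM graphs $\Lambda_1,\dots,\Lambda_r$ divide $\Sigma$ into closed zones $Z_1,\dots,Z_r$, where $Z_i$ lies between $\Lambda_i$ and $\Lambda_{i+1}$ in cyclic order. There are angles $\theta_i$ with*
$$
Z_i\subset\{|\vartheta-\theta_i|\le C_1\rho(\theta_i)\}.
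$$

This follows from the classical KAM theorem and one averaging step. The proof is in Appendix A.

The next lemma is a form of Shnirelman's decomposition. We give a direct proof that needs no quantum normal form.

**Lemma 4 (Cutting an eigenfunction).** *Fix the medium and the zones. Every sequence of normalized eigenfunctions $L\psi=\kappa^2\psi$ with $\kappa\to\infty$ can be written as*
$$
\psi=\psi_1+\dots+\psi_r+O_{L^2}(\kappa^{-\infty}),
$$
*where each $\psi_i$ is a quasimode with $\mathrm{WF}(\psi_i)\subset Z_i$.*

*Proof.* **Step 1: coordinates at one graph.** Fix a KAM graph $\Lambda$. Put $X=c^2\nabla S$ and $\varrho=\det D\Phi$. The measure $\varrho\,dx=d\varphi$ is invariant under $X$, so $\nabla\cdot(\varrho X)=0$. Since $c^2|\nabla S|^2=1$,
$$
e^{-i\kappa S}(L-\kappa^2)e^{i\kappa S}=L-i\kappa\,(2X\cdot\nabla+\nabla\cdot X).
$$
Write $\psi=e^{i\kappa S}\varrho^{1/2}v(\varphi)$. Then
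$$
-2i\kappa\,\omega\cdot\partial_\varphi v+Qv=0,\qquad Q=\varrho^{-1/2}L\varrho^{1/2}.
$$
The operator $Q$ has order two and smooth coefficients independent of $\kappa$.

Expand $v=(2\pi)^{-1}\sum_jv_je^{ij\cdot\varphi}$ over the shifted lattice $j\in\mathbb Z^2-\kappa\xi_0$. Then $\sum|v_j|^2=1$ and, with $\langle j\rangle=(1+|j|^2)^{1/2}$,
$$
2\kappa(\omega\cdot j)v_j+\sum_{j'}Q_{jj'}v_{j'}=0,\qquad |Q_{jj'}|\le C_N\langle j\rangle^2\langle j-j'\rangle^{-N}. \tag{4}
$$

**Step 2: a gap in the Fourier series.** Choose $C_Q$ with $\sum_{j'}|Q_{jj'}|\le C_Q\langle j\rangle^2$. Call a site $j$ *good* if $\kappa|\omega\cdot j|\ge C_Q\langle j\rangle^2$, and *bad* otherwise. At a good site, (4) gives
$$
|v_j|\le\tfrac12\max_{|j'-j|\le\kappa^{1/20}}|v_{j'}|+O(\kappa^{-\infty}).
$$
Iterating $\lfloor\kappa^{1/20}\rfloor$ times shows that $v_j$ is negligible if all sites within distance $\kappa^{1/10}$ of $j$ are good.

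Let $\nu$ be a unit vector orthogonal to $\omega$, put $\beta=|\omega|/(4C_Q)$, and consider the strip
$$
\mathcal R=\{|j|\le\beta\kappa,\ |\nu\cdot j|\le\kappa^{1/5}\}.
$$
A site of $\mathcal R$ with $|j|\ge2\kappa^{1/5}$ satisfies $|\omega\cdot j|\ge|\omega||j|/2$, so it is good. Two distinct bad sites of $\mathcal R$ would therefore satisfy $|j-j'|\le4\kappa^{1/5}$ and $|\omega\cdot(j-j')|=O(\kappa^{-3/5})$. For large $\kappa$ this contradicts (3). Thus $\mathcal R$ contains at most one bad site.

Choose $s=\pm\frac12\kappa^{1/5}$ so that the line $\nu\cdot j=s$ is at distance at least $\frac12\kappa^{1/5}$ from that site. Then
$$
v_j\ \text{is negligible for}\quad|j|\le\tfrac12\beta\kappa,\quad|\nu\cdot j-s|\le\tfrac14\kappa^{1/5}. \tag{5}
$$

**Step 3: the cut.** Let $v^+$ be the part of the series with $\nu\cdot j>s$, and let $v^-=v-v^+$. Insert $v^\pm$ in the left side of (4). Up to sign, the result at $j$ is the sum of $Q_{jj'}v_{j'}$ over the sites $j'$ on the other side of the cut. If $|j|\le\frac14\beta\kappa$, each such $j'$ either is covered by (5) or satisfies $|j-j'|\ge\frac14\kappa^{1/5}$. The sum is therefore negligible.

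Put $\psi^\pm=e^{i\kappa S}\varrho^{1/2}v^\pm$, so that $\psi=\psi^++\psi^-$. Use phase-space coordinates $(\varphi,J)$, where $\xi=\nabla S+(D\Phi)^TJ$; the site $j$ corresponds to $J=j/\kappa$. The equation of $\Sigma$ reads $2\omega\cdot J+O(|J|^2)=0$. In a small neighbourhood $\mathcal U$ of $\Lambda=\{J=0\}$, the two sides of $\Lambda$ in $\Sigma$ are therefore given by the sign of $\nu\cdot J$.

We have shown that $(L-\kappa^2)\psi^\pm$ is microlocally negligible in $\mathcal U$. By (S1), the Fourier supports of $v^\pm$, and $s/\kappa\to0$,
$$
\mathrm{WF}(\psi^\pm)\cap\mathcal U\subset\Sigma\cap\{\pm\nu\cdot J\ge0\}.
$$

**Step 4: gluing.** Make this cut at every $\Lambda_i$, with disjoint neighbourhoods $\mathcal U_i$. Call the parts $\psi^\pm_{(i)}$, with the plus sign on the side of $Z_i$. Choose semiclassical pseudodifferential operators $P_i,P_i'$ whose compactly supported symbols sum to $1$ near $\Sigma$. We take the symbol of $P_i$ to be supported in $\mathcal U_i$, and the support of the symbol of $P_i'$ to meet $\Sigma$ only in the interior of $Z_i$. Set
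$$
\psi_i=P_i\psi^+_{(i)}+P_i'\psi+P_{i+1}\psi^-_{(i+1)}.
$$
Then $\mathrm{WF}(\psi_i)\subset Z_i$, and $\sum_i\psi_i=\sum_i(P_i+P_i')\psi$ differs negligibly from $\psi$.

Microlocally, $\psi_i$ equals $\psi$ in the interior of $Z_i$, equals $\psi^+_{(i)}$ near $\Lambda_i$, and equals $\psi^-_{(i+1)}$ near $\Lambda_{i+1}$. Thus $(L-\kappa^2)\psi_i$ is compactly microlocalized and has empty wavefront set. It is therefore negligible. ∎

We now vary the medium. For a smooth real function $w$, call a positive coefficient $a=c^2$ *$w$-regular* if any two normalized quasimodes $u,u'$ with the same sequence $\kappa$ satisfy
$$
\kappa^{-2}\int w\,\big(|\nabla u|^2-|\nabla u'|^2\big)\,dx\longrightarrow0 .
$$

**Lemma 5 (Equal frequencies give equal responses).** *Let $\mathcal A$ be a $D$-dimensional affine space of smooth real functions, and let $w$ be a nonzero direction in it. The positive $a\in\mathcal A$ that are not $w$-regular form a set of Hausdorff dimension at most $D-1$.*

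*Proof.* It suffices to work in a ball $\Omega\subset\mathcal A$ such that a slightly larger closed ball $\Omega'$ consists of positive functions. Let $\mathcal E_j(a)$ be the sum of the first $j$ eigenvalues. By Ky Fan's principle [8],
$$
\mathcal E_j(a)=\min\Big\{\sum_{i\le j}\int a|\nabla f_i|^2:\ f_1,\dots,f_j\text{ orthonormal}\Big\}.
$$
So $\mathcal E_j$ is concave, and near $\Omega'$ its Lipschitz constant is $O(j^2)$.

Fix $M\ge1$. For large $j$ put $\tau=j^{-M}$ and
$$
G_j(a)=2\mathcal E_j(a)-\mathcal E_j(a+\tau w)-\mathcal E_j(a-\tau w)\ge0 .
$$
When $G_j$ is integrated along a segment parallel to $w$, everything cancels except two boundary terms. Each is an integral of a first difference of $\mathcal E_j$ over an interval of length $\tau$. Hence $\int_{\Omega'}G_j=O(j^2\tau^2)$, and the set $\{a\in\Omega':G_j\ge\tau\}$ has measure $O(j^2\tau)$.

Let $\mathcal B_j=\{a\in\Omega:G_j\ge2\tau\}$, and let $r_j$ be a small fixed multiple of $\tau/j^2$. The $r_j$-neighbourhood of $\mathcal B_j$ lies in $\{G_j\ge\tau\}$. By comparing volumes, $\mathcal B_j$ is covered by $O(j^4r_j^{1-D})$ balls of radius $2r_j$. Consequently
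$$
\dim_H\Big(\limsup_j\mathcal B_j\Big)\le D-1+\frac5{M+2}. \tag{6}
$$

Suppose that $a\in\Omega$ is not $w$-regular. After passing to a subsequence and possibly exchanging $u$ and $u'$, we have $\int w(|\nabla u'|^2-|\nabla u|^2)\gtrsim\kappa^2$. Project both functions onto the spectral interval $I=[\kappa^2-\kappa^{-4M},\kappa^2+\kappa^{-4M}]$ and normalize them. This changes them negligibly in $H^1$.

Let $j\asymp\kappa^2$ be the first index whose eigenvalue lies in $I$. As trial functions for $\mathcal E_j(a+\tau w)$, take the first $j-1$ eigenfunctions for $a$ together with $u$. For $\mathcal E_j(a-\tau w)$, take the same eigenfunctions together with $u'$. This gives
$$
G_j(a)\ge\tau\int w\,\big(|\nabla u'|^2-|\nabla u|^2\big)-4\kappa^{-4M}\ge2\tau
$$
for large $\kappa$. Thus $a\in\limsup_j\mathcal B_j$. Now let $M\to\infty$ in (6). ∎

For a probability measure $\mu$ on $\Sigma$, define
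$$
\mu_n=\int e^{in\cdot x}\,d\mu,\qquad\sigma_n(\mu)=\int c^{-2}e^{in\cdot x}\,d\mu .
$$
By (S2), $\sigma_n$ is the response of a quasimode to the $n$th Fourier mode of the medium.

**Lemma 6 (The response determines the direction).** *Let $K\ge6$. For almost every $p\in\mathcal P_K$ and every $C_1$, there are $A,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. Let $\mu,\mu'$ be $\mathcal X$-invariant probability measures supported in $\{|\vartheta-\theta|\le C_1\rho(\theta)\}$ and $\{|\vartheta-\theta'|\le C_1\rho(\theta')\}$, respectively. If $\sigma_m(\mu)=\sigma_m(\mu')$ for all $m\in B^*$, then*
$$
\operatorname{dist}(\theta-\theta',\pi\mathbb Z)\le A\big(\rho(\theta)+\rho(\theta')\big).
$$

*Proof.* Suppose the conclusion fails for $p$ and some $C_1$. We show that $p$ lies in a null set that does not depend on $C_1$.

The map $\vartheta\mapsto\vartheta+\pi$ reverses the flow, so it preserves invariance and each $\sigma_m$. Applying it to $\mu'$ if necessary, we obtain a sequence of counterexamples with
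$$
\epsilon\to0,\qquad\Delta:=|\theta-\theta'|\le\pi/2,\qquad\rho(\theta)+\rho(\theta')=o(\Delta).
$$
By (2), also $\epsilon=o(\Delta)$. Pass to a subsequence with $\theta\to\theta_*$ and $\theta'\to\theta_*'$. Let $\ell,\ell'$ be the lines through the origin orthogonal to $e_{\theta_*},e_{\theta_*'}$.

**Step 1: the spatial Fourier coefficients.** Invariance gives $\int\mathcal X e^{in\cdot x}\,d\mu=0$. By (1) and the support assumption,
$$
|n\cdot e_\theta|\,|\mu_n|\lesssim|n|\,\rho(\theta),
$$
and likewise for $\mu'$. For fixed $n$ it follows that
$$
\mu_n=o(\Delta)\ \text{ if }n\notin\ell,\qquad\mu_n'=o(\Delta)\ \text{ if }n\notin\ell'. \tag{7}
$$
Moreover, one of $|n\cdot e_\theta|$ and $|n\cdot e_{\theta'}|$ is at least $|n|\sin(\Delta/2)$. Hence, uniformly in $n\ne0$,
$$
\min(|\mu_n|,|\mu_n'|)=o(1). \tag{8}
$$
Since $\sigma_n(\mu)=\mu_n+O(\epsilon)$, the equality of responses and (8) give
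$$
\mu_n-\mu_n'=O(\epsilon),\qquad\mu_n=o(1),\qquad\mu_n'=o(1)\qquad(n\in B^*). \tag{9}
$$

**Step 2: the response to first order.** Let $m\in B^*\setminus(\ell\cup\ell')$. The function $e^{im\cdot x}/(i\,m\cdot e_\vartheta)$ is smooth near the support of $\mu$. Applying $\mathcal X$ to it and integrating gives
$$
\int c\,e^{im\cdot x}\,d\mu=-\int\frac{(e_\vartheta^\perp\cdot\nabla c)(m\cdot e_\vartheta^\perp)}{i\,(m\cdot e_\vartheta)^2}\,e^{im\cdot x}\,d\mu .
$$
Use $\nabla c=\frac\epsilon2\nabla p+O(\epsilon^2)$ and $c^{-2}=c-\frac32\epsilon p+O(\epsilon^2)$, and replace $\vartheta$ by $\theta$. We find
$$
\sigma_m(\mu)=-\frac\epsilon2\sum_{q\in B^*}p_q\,\Gamma_{m,q}(\theta)\,\mu_{m+q}+O(\epsilon\rho(\theta)),
\qquad
\Gamma_{m,q}(\theta)=3+\frac{(q\cdot e_\theta^\perp)(m\cdot e_\theta^\perp)}{(m\cdot e_\theta)^2}.
$$
In the term $q=-m$ we have $\mu_0=1$ and
$$
\Gamma_{m,-m}=4-g_m,\qquad g_m(\theta):=\frac{|m|^2}{(m\cdot e_\theta)^2}.
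$$

Subtract the same formula for $\mu'$ and divide by $\epsilon/2$. By (9), each term with $m+q\in B^*$ contributes $O(\epsilon)+O(\Delta)\,o(1)=o(\Delta)$. What remains is
$$
p_{-m}\big(g_m(\theta)-g_m(\theta')\big)
=\sum_{n\in(m+B)\setminus B}p_{n-m}\big(\Gamma_{m,n-m}(\theta)\mu_n-\Gamma_{m,n-m}(\theta')\mu_n'\big)+o(\Delta). \tag{10}
$$
The sum runs over modes outside $B$, where we have no equality of responses. By (7), only the modes on $\ell$ or $\ell'$ matter. The next two steps eliminate them.

**Step 3: the case $\Delta\to0$.** Here $\ell=\ell'$. Exchanging the coordinates if necessary, assume that $|n_1|\ge|n_2|$ on $\ell$.

Suppose first that $\ell$ is not the horizontal axis, and take $m=(0,1)$. The set $(m+B)\setminus B$ consists of the points with $n_2=K+1$ and $|n_1|\le K$, so it misses $\ell$. Dividing (10) by $\Delta$ gives $p_{-m}\,g_m'(\theta_*)=0$. But
$$
g_m'(\theta)=-\frac{2|m|^2(m\cdot e_\theta^\perp)}{(m\cdot e_\theta)^3}
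$$
is nonzero at $\theta_*$. Hence $p_{(0,1)}=0$, which defines a null set.

Suppose next that $\ell$ is the horizontal axis, and take $m=(1,\pm1)$. For both signs, the only point of $(m+B)\setminus B$ on $\ell$ is $n=(K+1,0)$. At $\theta_*$ we have $\Gamma_{m,n-m}=K+3$ and $g_m'=\pm4$. Put $z=\mu_n-\mu_n'$. By (8), the bracket in (10) equals $(K+3+o(1))z+o(\Delta)$. We obtain the two equations
$$
\pm4\,p_{(-1,\mp1)}(\theta-\theta')-(K+3)\,p_{(K,\mp1)}\,z=o(\Delta+|z|).
$$
The vector $(\theta-\theta',z)$ is nonzero, so the determinant of this system vanishes:
$$
p_{(-1,-1)}\,p_{(K,1)}+p_{(-1,1)}\,p_{(K,-1)}=0 .
$$
This again defines a null set.

**Step 4: the case $\lim\Delta>0$.** Pass to a subsequence along which all $\mu_n$ and $\mu_n'$ converge. There are $24$ pairs $\pm m$ with $0<|m|_\infty\le3$. Discard those on $\ell$, on $\ell'$, and on the two lines where $|m\cdot e_{\theta_*}|=|m\cdot e_{\theta_*'}|$. Each line contains at most three pairs, so at least $12$ pairs remain. For these, $g_m(\theta_*)\ne g_m(\theta_*')$.

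For twelve such pairs, the limit of (10) expresses $p_{-m}$ as a smooth function of:

- the two angles $\theta_*,\theta_*'$;
- the limits of $\mu_n$ on $\ell$ and of $\mu_n'$ on $\ell'$, for $K<|n|_\infty\le K+3$;
- the coefficients $p_q$ with $|q|_\infty\ge K-2\ge4$.

Since $\mu_{-n}=\overline{\mu_n}$, the second item consists of at most six complex numbers. Thus $24$ real coordinates of $p$ are determined by the other coordinates and at most $14$ real parameters. There are finitely many choices for the sets of modes $m$ and $n$. So $p$ lies in a finite union of smooth images of open sets of dimension at most $\dim\mathcal P_K-10$, which is a null set. ∎

*Proof of Theorem 1.* Let $D=\dim\mathcal P_K$. Apply Lemma 5 to $\mathcal A=1+\mathcal P_K$ and to each element $w$ of a basis of $\mathcal P_K$. The positive coefficients $1+b$ that fail to be $w$-regular for some $w\in\mathcal P_K$ form a set of dimension at most $D-1$.

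We use the slicing inequality [15, Theorem 7.7]. It implies that if a set has zero $\mathcal H^{D-1+s}$ measure, then almost every fibre of a Lipschitz map to $\mathbb R^{D-1}$ meets it in a set of zero $\mathcal H^s$ measure. Apply this locally to $b\mapsto b/|b|$, for a sequence $s\downarrow0$. For almost every $p$, the set $E$ of $\epsilon$ for which $1+\epsilon p$ is not regular then has dimension zero.

Fix such a $p$ that also satisfies Lemma 6 and has all $p_q\ne0$. Fix a small $\epsilon\notin E$.

**Part (c).** Call two zones *close* if $\operatorname{dist}(\theta_i-\theta_{i'},\pi\mathbb Z)\le A(\rho(\theta_i)+\rho(\theta_{i'}))$. Decompose each eigenfunction by Lemma 4. We claim that for each $N$ and all large $\kappa$, two zones with $\|\psi_i\|,\|\psi_{i'}\|\ge\kappa^{-N}$ must be close.

Otherwise the claim fails along a sequence with $i$ and $i'$ fixed. The normalized pieces are still quasimodes. By (S2) they have, along a subsequence, invariant semiclassical measures $\mu$ on $Z_i$ and $\mu'$ on $Z_{i'}$. Regularity gives $\sigma_m(\mu)=\sigma_m(\mu')$ for all $m\in B^*$. This contradicts Lemma 6.

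Now choose $i$ with $\|\psi_i\|$ largest, so that $\|\psi_i\|\ge1/(2r)$ for large $\kappa$, and put $\theta=\theta_i$. By the claim, the pieces in zones not close to $Z_i$ are negligible. On the close zones, (2) and $|\xi|=1+O(\epsilon)$ show that $\xi$ is within $O(\rho(\theta))$ of $\pm e_\theta$. The implied constant depends only on $p$. Fact (S1) now gives the bound in (c). It holds along every sequence of eigenfunctions, and hence uniformly.

**Part (a).** Let $C'$ be the window constant just obtained, and let $\psi^{(j)}$ be an orthonormal eigenbasis. As in the theory of dynamical localization [7], we use
$$
|\langle F(L)\phi_k,\phi_n\rangle|\le\sum_j|\hat\psi^{(j)}_n|\,|\hat\psi^{(j)}_k|. \tag{11}
$$

Suppose that $n$ and $k$ both lie in the window $\mathcal W(\kappa e_\theta,C'\rho(\theta)\kappa)$ of one eigenfunction. For small $\epsilon$ we then have $\kappa\le2|k|$, and the direction of $k$ is within $2C'\sqrt\epsilon$ of $\pm e_\theta$. By (2), $n\in\mathcal W(k,C\rho(k)|k|)$ with $C=4C'(1+2C')$.

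For $n$ outside this last window, the $j$th term of (11) is therefore at most $C_N\kappa_j^{-N}$ for each $j\ge2$. Put $R=|n|+|k|$. Since $\kappa_j^2\asymp j$, the terms with $\kappa_j>\sqrt R$ sum to $O(R^{-\infty})$. There are $O(R)$ other terms. Each is $O(R^{-\infty})$, because $\|\psi^{(j)}\|_{H^N}\le C_N(1+\kappa_j)^N$ and $\max(|n|,|k|)\ge R/2$. This proves (a).

**Part (b).** Put $T=s/(\gamma(k)+\sqrt\epsilon)$, where $s\in(0,1)$ is a small constant depending on $p$. Then $\epsilon T=s\rho(k)$ and $\epsilon T^2\le s^2$. Write $e=k/|k|$.

The ray of $c|\xi|$ starting at $(x,e)$ satisfies $\dot x=c\,\xi/|\xi|$, $\dot\xi=-|\xi|\nabla c$ and $|\xi|=1+O(\epsilon)$. Hence $\xi(t)=e+O(\epsilon t)$ and $x(t)=x+te+O(\epsilon t+\epsilon t^2)$. It follows that
$$
\xi(T)-e=-\frac\epsilon2\int_0^T\nabla p(x+te)\,dt+O\big(\epsilon T(s^2+\sqrt\epsilon)\big). \tag{12}
$$

Choose $q\in B^*$ with $|q\cdot e|\le|q|\gamma(k)$. For small $s$ we have $T|q\cdot e|\le1$. The coefficient of $e^{iq\cdot x}$ in the main term of (12) then has modulus at least $\frac14|p_q|\epsilon T$. For small $s$ and $\epsilon$, the mean over $x$ of $|\xi(T)-e|$ is thus at least a constant times $\rho(k)$. Its supremum is $O(\rho(k))$. Consequently there is $\delta_1>0$, depending only on $p$, such that $|\xi(T)-e|\ge2\delta_1\rho(k)$ for a fraction at least $2\delta_1$ of the points $x$. Also $\xi(T)$ is far from $-e$.

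Let $\Pi$ project onto the modes outside $\mathcal W(k,\delta_1\rho(k)|k|)$. Along a sequence $|k|\to\infty$ with convergent direction, the semiclassical measure of $\phi_k$ is uniform in $x$ and concentrated at the limiting direction. By (S3) and compactness of the set of directions,
$$
\|\Pi e^{-iT\sqrt L}\phi_k\|^2\ge\delta_1\qquad\text{for all large }k .
$$

Finally, $\|(\sqrt L-|k|)\phi_k\|\le|k|^{-1}\|(L-|k|^2)\phi_k\|=O(\epsilon|k|)$. With $T'=T-\pi/(2|k|)$, this gives
$$
e^{-iT\sqrt L}\phi_k=\cos(T\sqrt L)\phi_k-i\cos(T'\sqrt L)\phi_k+O_{L^2}(\epsilon).
$$
For small $\epsilon$, part (b) therefore holds with $\delta=\delta_1/9$ at one of the times $T$ and $T'$. ∎

### 3.4 Proof of Theorem 2

Lemma 3 holds for every analytic $p$ with $\rho$ replaced by $\sqrt\epsilon$; see Appendix A. Lemma 4 is unchanged.

Let $w$ be $\cos(m\cdot x)$ or $\sin(m\cdot x)$, with $m\ne0$. Take $D=1$ and $M=4$ in the proof of Lemma 5. The coefficients that are not $w$-regular lie in the Borel set where $G_j\ge2j^{-4}$ for infinitely many $j$. By (6), this set meets each line parallel to $w$ in a null set. Condition on the other Fourier coefficients, and then apply Fubini's theorem in $\epsilon$. Almost surely, for almost every small $\epsilon$, the coefficient $1+\epsilon p$ is regular for all of these countably many $w$.

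In Lemma 6 we may therefore assume equality of $\sigma_m$ for all $m\ne0$. Steps 1 and 2 apply with $B=\mathbb Z^2$ and $\rho=\sqrt\epsilon$. Indeed, (9) is uniform in $n$, both $\Gamma_{m,q}$ and its $\theta$-derivative are $O(|q|)$ for fixed $m$, and $\sum|q||p_q|<\infty$. The sum in (10) is now empty, so
$$
p_{-m}\big(g_m(\theta)-g_m(\theta')\big)=o(\Delta).
$$
For $m$ outside at most four lines, $|g_m(\theta)-g_m(\theta')|\gtrsim\Delta$. Almost surely every $p_m$ is nonzero, which gives a contradiction. Hence Lemma 6 holds in this setting, and the proofs of (c) and (a) apply unchanged. ∎

## 4 The windowed Fourier propagator at all times

The WFP keeps the entries of the propagator matrix inside the windows and sets the others to zero. Theorem 1 bounds the error of this truncation. It does not concern the error made in learning the retained entries.

**Corollary 7 (Uniform truncation error).** *Let the medium be as in Theorem 1. Let $V(t)$ be $\cos(t\sqrt L)$ or $\sin(t\sqrt L)/\sqrt L$. Let $V^{\mathrm w}(t)$ keep the entry $(0,0)$ and the entries $(n,k)$ with $k\ne0$ and $n\in\mathcal W(k,C\rho(k)|k|)$. Then, for every $N$,*
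$$
\sup_{t\in\mathbb R}\|V(t)-V^{\mathrm w}(t)\|_{H^{-N}\to H^N}<\infty .
$$
*In particular, if $\hat f_k=0$ for $|k|<R$, the truncation error on $f$ is at most $C_NR^{-N}\|f\|_{L^2}$ at all times. The same holds in the setting of Theorem 2, with $\rho=\sqrt\epsilon$.*

*Proof.* Both operators preserve constants and mean-zero functions. On mean-zero functions they are functions of $L$ bounded uniformly in $t$. By part (a), the discarded entries are $O((|n|+|k|)^{-\infty})$ uniformly in $t$. They remain square summable after multiplication by $\langle n\rangle^N\langle k\rangle^N$. ∎

## 5 A medium in which locality fails

Theorem 1 cannot hold for every profile, and it does not follow from the confinement of rays alone.

**Proposition 8.** *Let $c^2=1+\epsilon\cos x_1$ with $0<\epsilon<1$, and let $k=(j,j)$ with $j\ge1$. Then*
$$
\sup_t\sum_{n\notin\mathcal W(k,|k|/2)}|U_{nk}(t)|^2\ge\tfrac14 .
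$$

*Proof.* The closed span of the modes $\phi_{(l,j)}$, $l\in\mathbb Z$, is invariant. On it $L$ is a positive definite tridiagonal matrix with off-diagonal entries
$$
b_l=\tfrac\epsilon2\big(l(l+1)+j^2\big)>0 .
$$
We use Ince's argument [12]. For two eigenvectors $f,g$ with the same eigenvalue, $b_l(f_lg_{l+1}-f_{l+1}g_l)$ is independent of $l$. It vanishes, because eigenvectors decay rapidly. So the eigenvalues of this matrix are simple. The matrix commutes with $l\mapsto-l$, and hence $|f_l|=|f_{-l}|$.

The time average of $|U_{(l,j),k}(t)|^2$ is $\frac12\sum_f|f_l|^2|f_j|^2$, where $f$ runs over an orthonormal eigenbasis. This is even in $l$, and its sum over $l$ is $\frac12$. The modes with $l\le0$ therefore carry average mass at least $\frac14$. All of them are at distance at least $|k|/\sqrt2$ from $\pm k$. ∎

Rays in this medium conserve $\xi_2$ and $c|\xi|$, so those starting in the direction $(1,1)$ turn by only $O(\epsilon)$. The transfer in Proposition 8 is due to tunnelling.

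## 6 Conclusion and Discussion

For almost every weak two-dimensional medium of degree $K\ge6$, the radius of the frequency window saturates. At high frequency it reaches the order $\epsilon|k|/(\gamma(k)+\sqrt\epsilon)$ by time $(\gamma(k)+\sqrt\epsilon)^{-1}$. Two windows of that order, centred at $\pm k$, suffice for all time. The lower bound also shows that a radius independent of $k$ cannot work at all frequencies.

The results have three limits.

- **Constants.** The constants $C_N$ depend on the medium and are not effective. We do not estimate the frequency at which the bounds become useful.
- **Exceptional media.** The theorems do not decide the behaviour of a prescribed medium, including the sparse profiles used in the experiments of [3]. The assumption $K\ge6$ is used only in the dimension count of Lemma 6.
- **Dimension.** In dimension three and higher, KAM tori no longer separate the energy surface, and there are nearly homogeneous periodic media in which rays turn through a finite angle [13]. We make no claim there.

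## Appendix A. Construction of the zones

### A.1 The KAM Theorem

We use the following case of [17, Theorem A]. For complex $\xi$, write $\xi^2=\xi_1^2+\xi_2^2$.

*For each $s\in(0,1]$ there is $A_0$ such that the following holds for small $\eta>0$ and every unit vector $e$. Let $f$ be real analytic and periodic in $x$, with $|f|\le\eta^2$ on the complex domain $|\operatorname{Im}x|<s$, $|\xi-e|<A_0\eta$. Then $\frac12\xi^2+f$ has a real analytic invariant torus*
$$
\varphi\mapsto\big(\varphi+h_1(\varphi),\,h_2(\varphi)\big)
$$
*in this domain, with $\|Dh_1\|\le\frac1{10}$ and $\|Dh_2\|\le\eta$. The flow on it is $\dot\varphi=\omega$, where $\omega$ satisfies (3).*

To obtain this form, put $\xi=\omega+I$ with $|I|<\eta$. The perturbation of $\omega\cdot I$ is $\frac12I^2+f=O(\eta^2)$. The smallness condition of [17] then holds when the Diophantine constant $\alpha$ is a large multiple of $\eta$. Let $\omega$ range over a disc about $e$ of radius $R$. The vectors violating (3) cover an area $O(\alpha R)$ of it. If $R$ is a large multiple of $\alpha$, the disc therefore contains admissible frequencies at distance more than $\alpha$ from its boundary. The derivative bounds follow from the estimates in [17] and Cauchy's inequality.

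### A.2 Proof of Lemma 3

The ray flow on $\Sigma$ is that of $H=\frac12\xi^2+f_0$, where $f_0=\frac\epsilon2p(x)\xi^2$. Fix $\theta$, write $\gamma=\gamma(\theta)$, and let $A_1$ be a large constant depending on $p$. We first find an invariant graph on which $|\xi-e_\theta|=O(\rho(\theta))$.

If $\gamma\le A_1\sqrt\epsilon$, apply the KAM theorem directly, with $\eta$ a constant multiple of $\sqrt\epsilon$. In this range $\sqrt\epsilon=O(\rho(\theta))$.

If $\gamma>A_1\sqrt\epsilon$, work on the complex domain $|\operatorname{Im}x|<3$, $|\xi-e_\theta|<\gamma/4$. There $|q\cdot\xi|\ge\gamma/4$ for all $q\in B^*$. The function
$$
\chi=\frac\epsilon2\,\xi^2\sum_{q\in B^*}\frac{p_qe^{iq\cdot x}}{i\,q\cdot\xi}
$$
is $O(\epsilon/\gamma)$ and solves $\xi\cdot\partial_x\chi=f_0$. Let $\Psi_t$ be its Hamiltonian flow. On $|\operatorname{Im}x|<2$, $|\xi-e_\theta|<\gamma/8$, and for $0\le t\le1$, this flow moves $x$ by $O(\epsilon/\gamma^2)$ and $\xi$ by $O(\epsilon/\gamma)$. Differentiating $(\frac12\xi^2+tf_0)\circ\Psi_t$ in $t$ gives
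$$
H\circ\Psi_1=\tfrac12\xi^2+\int_0^1t\,\{f_0,\chi\}\circ\Psi_t\,dt=\tfrac12\xi^2+O(\epsilon^2/\gamma^2).
$$
Apply the KAM theorem with $s=1$ and $\eta$ a constant multiple of $\epsilon/\gamma\le2\rho(\theta)$. This is allowed because $A_0\eta<\gamma/16$ when $A_1$ is large. By Cauchy's inequality, composition with $\Psi_1$ changes the derivative of the $x$-component of the torus by
$$
O(\epsilon/\gamma^2)+O(\eta\epsilon/\gamma^3)=O(A_1^{-2}).
$$
The image is therefore still a graph over $x$.

In both cases the flow on the torus is an irrational linear flow, so $H$ is constant on it. The pullback of the symplectic form is invariant, hence constant in $\varphi$. It is also exact, hence zero. The torus is thus the graph of a closed one-form. By homogeneity we may rescale $\xi$ so that it lies in $\Sigma$. We obtain a KAM graph whose angles lie in the arc
$$
I_\theta=[\theta-C_0\rho(\theta),\ \theta+C_0\rho(\theta)],
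$$
where $C_0$ depends only on $p$.

Choose a maximal family of disjoint arcs $I_{\theta_1},\dots,I_{\theta_r}$, in cyclic order, and let $\Lambda_i$ be the corresponding graphs. Let $\bar\theta$ be the midpoint of the gap between $I_{\theta_i}$ and $I_{\theta_{i+1}}$. By maximality, this gap has length at most $2C_0\rho(\bar\theta)$. Hence $\theta_i$, $\bar\theta$ and $\theta_{i+1}$ lie within $O(\sqrt\epsilon)$ of each other, and by (2) their values of $\rho$ are comparable. The zone between $\Lambda_i$ and $\Lambda_{i+1}$ therefore lies in $\{|\vartheta-\theta_i|\le C_1\rho(\theta_i)\}$.

For a general analytic $p$, choose $s$ so that $p$ is bounded on $|\operatorname{Im}x|<s$, and apply the KAM theorem directly at every $\theta$. The same argument then gives the lemma with $\rho=\sqrt\epsilon$. ∎
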